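# A Sharp Mini-Batch Size Threshold for Careful Step Normalization to Have a Unique Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** The TRish algorithm of Curtis, Scheinberg, and Shi is studied with fixed parameters $\gamma_1>\gamma_2$, a fixed mini-batch size, and diminishing stepsizes. It is shown that different runs can converge to different points, even on a finite sum of strongly convex quadratics, and the mini-batch size that rules this out is determined. Let $\sigma^2$ be the variance of a sample gradient at the minimizer, and let $\lambda$ bound the deviation of the sample Hessians relative to the strong convexity constant. As $\sigma\to\infty$, the threshold is asymptotic to $\frac12\lambda\sigma\sqrt{\gamma_1\gamma_2}$, so it scales with the standard deviation of the noise and not with its variance. For gradient clipping, which is the case $\gamma_2=0$, it is instead asymptotic to $\gamma_1^2\sigma^2/(4\ln 2)$. The two regimes are joined by a plateau whose height is factorial in $\gamma_1/\gamma_2$. None of the bounds depends on the dimension.

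## 1 Introduction

On a smooth, strongly convex problem, the stochastic gradient (SG) method with diminishing stepsizes converges almost surely to the minimizer, whatever the starting point and mini-batch size. The TRish algorithm [4] modifies SG by normalizing the step whenever the norm of the stochastic gradient lies in an interval $[1/\gamma_1,1/\gamma_2]$.

Normalization introduces a bias. To obtain convergence to the minimizer, Curtis, Scheinberg, and Shi either let $\gamma_1-\gamma_2$ vanish or let the noise vanish, e.g., through mini-batches of size $\Theta(k^2)$ in iteration $k$. Their experiments keep both the interval and the mini-batch size fixed. In that setting, their analysis and later ones [2, 5] show only that a neighborhood of a solution is reached.

This paper asks how large a fixed mini-batch must be for TRish to converge to *one* point, biased or not. A natural guess is $\gamma_1^2\sigma^2$. This is the size at which the noise falls below the normalization interval, so that the method behaves like SG near the solution. We prove that this guess has the right order for clipping, and we find its constant. For TRish, a size of order $\sigma$ is necessary and sufficient, and again we find the constant. At that size, the variance of the mini-batch gradient still tends to infinity with $\sigma$.

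The closest work concerns clipping. Chen, Wu, and Hong [3] relate its bias to asymmetry of the noise. Koloskova, Hendrikx, and Stich [9] note that a limit must be a zero of the expected step, and give tight bounds on the bias. Almost sure convergence to a unique biased point is proved for particular scalar quadratics in [12, Prop. H.4] and [16, App. D.3], and a scalar example with an interval of zeros appears in [6]. In one dimension, convexity of the samples makes the expected step monotone, so the separated attractors found here cannot occur. We know of no earlier sharp condition on the mini-batch size for uniqueness of the limit of either method.

In the broader literature, exact convergence is known for symmetric noise [8] and for clipping levels that exceed a bound on the noise [11]. We borrow several ideas. Viewing a rescaled gradient as a monotone function of the gradient underlies dual space preconditioning [10]. Our condition on the sample Hessians is the similarity condition of distributed optimization [1]. Our main probabilistic lemma is a quantitative relative of the fact that jumps force an infinitely divisible law to have at least Poisson tails [15, §26]. Its constant $\ln2$ has the same origin as the one in the mean–median inequality for Poisson laws [7].

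The algorithm and a motivating example are given in §2. In §3, we prove upper and lower bounds and combine them in Theorem 3.7. Limitations are discussed in §4. Norms are Euclidean throughout.

## 2 Algorithm

We consider
$$\min_{x\in\mathbb R^n} f(x),\qquad f(x)=\mathbb E[F(x,\xi)],$$
which includes finite sums. For a mini-batch size $b$ and independent copies $\xi_1,\dots,\xi_b$ of $\xi$, let
$$g(x)=\frac1b\sum_{j=1}^b\nabla F(x,\xi_j).$$

### 2.1 Algorithm Description

Fix $\gamma_1>\gamma_2\ge0$ and let $\kappa=\gamma_1/\gamma_2\in(1,\infty]$. Define
$$T(g)=\phi(\|g\|)g=\begin{cases}\gamma_1g&\text{if }\|g\|<1/\gamma_1&\text{(case 1)},\\ g/\|g\|&\text{if }1/\gamma_1\le\|g\|\le1/\gamma_2&\text{(case 2)},\\ \gamma_2g&\text{if }\|g\|>1/\gamma_2&\text{(case 3)}.\end{cases}$$

**Algorithm TRish.** Given $x_1$, for $k=1,2,\dots$, compute $g_k=g(x_k)$ from a fresh mini-batch and set $x_{k+1}=x_k-\alpha_kT(g_k)$.

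The stepsizes are deterministic and positive, with
$$\sum_k\alpha_k=\infty\quad\text{and}\quad\sum_k\alpha_k^2<\infty.\tag{2.1}$$
The algorithm in [4] has $\gamma_2>0$. If $\gamma_2=0$, then case 3 disappears and one obtains SG with clipping at level $1/\gamma_1$.

Let $h(x)=\mathbb E[T(g(x))]$, and call a zero of $h$ an *equilibrium*. Strong convexity does not make the equilibrium unique.

**Example 2.1.** *Let $\gamma_1=1$, $\gamma_2=\frac14$, $b=1$, and $x=(y,z)\in\mathbb R^2$. Take*
$$F=\tfrac12\|x\|^2+\tfrac12Z(y+1)z+76Uy,$$
*where $Z$ is a uniform sign and $U$ is an independent Bernoulli variable with mean $\frac1{20}$. Every sample Hessian has eigenvalues $\frac12$ and $\frac32$. By symmetry, $h_2(y,0)=0$. Moreover,*
$$h_1(-3,0)=-\tfrac{19}{20}\cdot\tfrac3{\sqrt{10}}+\tfrac{73}{80}>0\quad\text{and}\quad h_1(-1,0)=-\tfrac{19}{20}+\tfrac{75}{80}<0.$$
*Since $h_1(y,0)$ has the sign of $y$ for large $|y|$, there are at least three equilibria.*

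As in the example that motivates TRish in [4], a rare large gradient balances a frequent small one. The small one is normalized, so changes in its length exert no restoring force. A slight rotation, caused by the random Hessian, can then determine the direction of the drift.

## 3 Convergence Analysis

We make two assumptions.

**Assumption 1.** The function $f$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient. Its minimizer is denoted by $x_{\rm opt}$.

**Assumption 2.** Each $F(\cdot,\xi)$ is differentiable, and $\mathbb E[\nabla F(x,\xi)]=\nabla f(x)$. There are $\sigma,\lambda>0$ such that $\mathbb E\|\nabla F(x_{\rm opt},\xi)\|^2\le\sigma^2$ and, for every $\xi$, the map $\nabla F(\cdot,\xi)-\nabla f$ is $\lambda\mu$-Lipschitz.

The samples need not be convex, although they are strongly convex if $\lambda<1$.

Given $(\sigma,\lambda,\gamma_1,\gamma_2)$, call $b$ *sufficient* if the following holds for every problem satisfying these assumptions, with any $n$, $\mu$, and $L$: there is a point $\bar x$ such that $x_k\to\bar x$ almost surely, for every $x_1$ and all stepsizes satisfying (2.1). Let $b_*$ be the smallest positive integer such that every $b\ge b_*$ is sufficient. We will determine $b_*$ in terms of
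$$b_1=\frac{\gamma_1^2\sigma^2}{4\ln2},\qquad b_2=\frac{\lambda\sigma\sqrt{\gamma_1\gamma_2}}2,\qquad b_3=\Big(\frac{\kappa}{2e\ln2}\Big)^{\kappa/2},$$
with $b_3=\infty$ if $\gamma_2=0$.

Replacing $F$ by $\gamma_1F$ and $(\gamma_1,\gamma_2)$ by $(1,1/\kappa)$ leaves the iterates, $\lambda$, and these three quantities unchanged. **We therefore take $\gamma_1=1$ in the lemmas and proofs.** We write
$$s=\sigma/\sqrt b\quad\text{and}\quad\epsilon=\lambda/\sqrt b.$$

Let $D(g)$ equal $I$ in case 1, $(I-gg^T/\|g\|^2)/\|g\|$ in case 2, and $I/\kappa$ in case 3. This is the Jacobian of the $1$-Lipschitz map $T$ off the spheres of radii $1$ and $\kappa$. Since $0\preceq D\preceq I$, all vectors $v$ and $d$ satisfy
$$v^TD(v+d)\ge\tfrac12v^TDv-\tfrac12\|d\|^2\quad\text{and}\quad v^TD(v+d)\ge-\tfrac14\|d\|^2.\tag{3.1}$$
If $d$ is an average of $b$ independent centered vectors of norm at most $\lambda$, then expanding the powers gives
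$$\mathbb E\|d\|^2\le\epsilon^2\quad\text{and}\quad\mathbb E\|d\|^4\le3\epsilon^4.\tag{3.2}$$

Our first lemma locates the equilibria and controls the drift far from them.

**Lemma 3.1.** *Under Assumptions 1 and 2, suppose that $\epsilon\le\frac18$. Then an equilibrium exists, and every equilibrium $\bar x$ satisfies*
$$\|\nabla f(\bar x)\|\le\min\{3s,\kappa-1\}.$$
*If $w=\nabla f(x)-\nabla f(\bar x)$ has $\|w\|\ge18s$, then $w^Th(x)\ge\frac14\phi(\|w\|)\|w\|^2$.*

*Proof.* Since $\mu\|x-x_{\rm opt}\|\le\|\nabla f(x)\|$, Assumption 2 gives
$$\big(\mathbb E\|g(x)-\nabla f(x)\|^2\big)^{1/2}\le s+\epsilon\|\nabla f(x)\|.\tag{3.3}$$
The function $\phi(\rho)$ is nonincreasing and $\rho\phi(\rho)$ is nondecreasing. Hence, for any vectors $g$ and $u$, the number $\phi(\|g\|)\|g\|$ lies between $\phi(\|u\|)\|u\|$ and $\phi(\|u\|)\|g\|$. From
$$T(g)-T(u)=\phi(\|u\|)(g-u)+\big(\phi(\|g\|)-\phi(\|u\|)\big)g,$$
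it follows that $\|T(g)-T(u)\|\le2\phi(\|u\|)\|g-u\|$. Therefore
$$u^Th(x)\ge\phi(\|u\|)\|u\|\big(\|u\|-2\,\mathbb E\|g(x)-u\|\big).\tag{3.4}$$

Taking $u=\nabla f(x)$ shows that $\nabla f(x)^Th(x)>0$ whenever $\|\nabla f(x)\|\ge3s$. So $h\circ(\nabla f)^{-1}$ has no zero outside the ball of radius $3s$, and it has one inside by Brouwer's theorem. If $\kappa<\infty$, the bound $\kappa-1$ follows by taking expectations and using
$$\|T(g)-g/\kappa\|\le1-1/\kappa.\tag{3.5}$$
Finally, (3.3) gives $\mathbb E\|g(x)-w\|\le4s+(3s+\|w\|)/8$. The last claim is then (3.4) with $u=w$. ∎

### 3.1 Sums That Avoid an Interval

The restoring force in a unit direction $v$ is weak only if the mini-batch gradient nearly always lies close to the segments $\pm[1,\kappa]v$. The next lemma describes the cost of occupying both segments. A sum of many independent terms can cross the gap between them only by a single large jump, and such jumps sometimes repeat.

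We use the Kolmogorov–Rogozin inequality [13, Ch. III]. Let $Q(X;t)=\sup_c\mathbb P[c\le X\le c+t]$. There is an absolute constant $C_0$ such that, for independent real $X_j$ and $0<\tau\le t$,
$$Q\Big(\sum_jX_j;t\Big)\le C_0\,\frac t\tau\Big(\sum_j\big(1-Q(X_j;\tau)\big)\Big)^{-1/2}.$$
Fix an integer $N_0>\max\{100,16C_0^2\}$.

**Lemma 3.2.** *Let $N\ge N_0$ be an integer, $a>0$, $p\in[5/N,1/2]$, and $\ell=-\ln(1-p)$. Let $S$ be a sum of $b\ge2N^{13}$ independent, identically distributed real variables such that*
$$\mathbb P[S\ge a]\ge p,\quad\mathbb P[S\le-a]\ge p,\quad\mathbb P[|S|<a]\le N^{-16},\quad\mathbb P[|S|\le Na]\ge\tfrac12.$$
*Then*
$$\operatorname{Var}S\ge4a^2(\ell-5/N),\tag{3.6}$$
*and, for every integer $m\in[1,N]$,*
$$\mathbb P[|S|\ge(2m-1)a]\ge\frac{p\,(\ell-4/N)^m}{(m+2)!}.\tag{3.7}$$

*Proof.* Put $M=2N^{13}$, $\tau=a/N$, $\nu=N^{-8}$, and $u=2a-\tau$.

*Step 1: blocks.* Split the summands into $M$ blocks of sizes $\lfloor b/M\rfloor$ or $\lceil b/M\rceil$. If $X$ is any block sum, then $S$ is distributed as the sum of $M/2$ independent copies of $X$ and an independent remainder. Since $Q(S;2Na)\ge\frac12$, the Kolmogorov–Rogozin inequality gives $1-Q(X;\tau)\le16C_0^2N^{-9}<\nu$. After translating the blocks, we may write
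$$S=c_0+\sum_{j=1}^MX_j,\qquad\mathbb P[|X_j|>\tau]\le\nu,$$
with independent $X_j$.

*Step 2: large jumps.* Let $q_j^\pm=\mathbb P[\pm X_j\ge u]$, so that $q_j^++q_j^-\le\nu$. We claim that one of the two sums $\sum_jq_j^\pm$ is at least $\ell-3/N$. Suppose not. Since $1-q\ge e^{-q/(1-\nu)}$ for $q\in[0,\nu]$,
$$\prod_j(1-q_j^\pm)\ge(1-p)e^{2/N}\quad\text{and}\quad\prod_j(1-q_j^+-q_j^-)\ge e^{-2\ell}\ge\tfrac14.$$

Let $Y_j$ be independent variables with the laws of the $X_j$ conditioned on $|X_j|<u$, and let $S'=c_0+\sum_jY_j$. Generate $X_j$ from $Y_j$ as follows. Independently of the $Y$'s, with probability $q_j^\pm$, replace $Y_j$ by a draw from the law of $X_j$ conditioned on $\pm X_j\ge u$.

If there is no positive replacement, then $S\le S'$. Thus
$$1-p\ge\mathbb P[S<a]\ge\mathbb P[S'<a]\,(1-p)e^{2/N},$$
which gives $\mathbb P[S'\ge a]\ge1/N$. Likewise, $\mathbb P[S'\le-a]\ge1/N$. If there is no replacement at all, then $S=S'$, so $\mathbb P[|S'|<a]\le4N^{-16}$.

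Now exchange the $Y_j$, one at a time, for independent copies $Y_j'$. This produces $M+1$ sums distributed as $S'$, of which the first and last are independent. With probability at least $N^{-2}$, the first is at least $a$ and the last is at most $-a$. In that event, either some sum lies in $(-a,a)$, or $|Y_j-Y_j'|\ge2a$ for some $j$. The latter forces both $|Y_j|>\tau$ and $|Y_j'|>\tau$, which has probability at most $\nu^2$. Hence
$$N^{-2}\le4(M+1)N^{-16}+M\nu^2\le14N^{-3},$$
a contradiction. By symmetry, we may assume that $\sum_jq_j^+\ge\ell-3/N$.

*Step 3: the variance.* With $X_j'$ an independent copy of $X_j$,
$$\operatorname{Var}X_j=\tfrac12\mathbb E(X_j-X_j')^2\ge q_j^+(1-\nu)(u-\tau)^2.$$
Summing over $j$ and using $\ell\le\ln2$ gives (3.6).

*Step 4: the tail.* By independent thinning, mark some of the blocks with $X_j\ge u$, so that the marking probabilities $q_j\le\nu$ sum to exactly $\ell-3/N$. For a set $I$ of $m$ indices, let $A_I$ be the event that all blocks in $I$ are marked, at most two others are marked, and
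$$c_0+\sum_{j\notin I}X_j\ge a-m\tau.$$
This inequality has probability at least $p-m\nu\ge3p/4$. Three or more marks occur with probability at most $\ell^3/6\le p/4$. By independence, $\mathbb P[A_I]\ge\frac p2\prod_{j\in I}q_j$.

On $A_I$, we have $S\ge a-m\tau+mu\ge(2m-1)a$. Each outcome belongs to at most $\binom{m+2}2$ of these events, and
$$\sum_{|I|=m}\prod_{j\in I}q_j\ge\frac{(\ell-3/N-m\nu)^m}{m!}\ge\frac{(\ell-4/N)^m}{m!}.$$
This proves (3.7). ∎

### 3.2 Constant Parameters and Large Mini-Batches

Fix $\eta\in(0,1)$. We consider three conditions on the mini-batch size, in which each $C$ is a sufficiently large constant depending only on its arguments:

- **(A)** $b\ge\max\{(1+\eta)b_1,\ C(\lambda,\eta)\}$.
- **(B)** $\gamma_2>0$ and $b\ge\max\{(1+\eta)b_2,\ C(\lambda,\eta,\kappa)\}$.
- **(C)** $\gamma_2>0$ and $b\ge C(\lambda)\max\{\kappa b_2,\ \kappa^8b_3\}$.

Since $b_3\ge\frac12$, we may assume that each condition implies $\epsilon\le\frac18$. The next lemma shows that a component of the expected step must be increasing wherever it is close to zero.

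**Lemma 3.3.** *Under any of (A), (B), or (C), there is an integer $N$, depending only on $(\eta,\kappa)$, with the following property. Let $G$ be an average of $b$ independent, identically distributed vectors with*
$$\|\mathbb EG\|\le21s\quad\text{and}\quad\mathbb E\|G-\mathbb EG\|^2\le(1+21\epsilon)^2s^2.$$
*Let $d$ be a random vector satisfying (3.2), possibly dependent on $G$, and let $v$ be a unit vector. If $|\mathbb E[v^TT(G)]|\le1/N$, then*
$$\Delta:=\mathbb E[v^TD(G)(v+d)]\ge\eta\epsilon^2/4.$$

*Proof.* If $\mathbb E[v^TD(G)v]\ge2\epsilon^2$, then (3.1) gives $\Delta\ge\epsilon^2/2$. We may therefore assume that
$$\mathbb E[v^TD(G)v]<2\epsilon^2.\tag{3.8}$$
Let $S=v^TG$ and $a=1-1/N$. Let $\mathcal E$ be the event that case 2 occurs and $|S|\ge a\|G\|$. Put
$$\omega=\mathbb P[\mathcal E^c]\quad\text{and}\quad p_\pm=\mathbb P[\mathcal E\cap\{\pm S>0\}].$$
Off $\mathcal E$, we have $v^TD(G)v\ge\phi(\|G\|)/N$. On $\mathcal E$, we have $a\le|S|\le\kappa$ and $|v^TT(G)-\operatorname{sign}S|\le1/N$. Consequently,
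$$1-\omega-2\min\{p_+,p_-\}=|p_+-p_-|\le\frac2N+\big|\mathbb E[v^TT(G)\mathbf 1_{\mathcal E^c}]\big|.\tag{3.9}$$

*Condition (A).* Here $s^2\le4\ln2/(1+\eta)$, so $\mathbb E\|G\|^2\le C_1$ for an absolute constant $C_1$. Splitting according to whether $\|G\|\le b^{1/3}$ and using (3.8),
$$\omega\le(2N\lambda^2+C_1)b^{-2/3}.$$
The last term in (3.9) is at most $\sqrt{C_1\omega}$. Choose $N$ large, depending on $\eta$, and then $b$ large. Lemma 3.2 applies with $p=\frac12-\frac2N$, for which $\ell\ge\ln2-4/N$. Its last hypothesis follows from Chebyshev's inequality. By (3.6),
$$(1+21\epsilon)^2\,\frac{4\ln2}{1+\eta}\ge4(1-1/N)^2(\ln2-9/N).$$
This fails for large $N$ and $b$. Thus (3.8) is impossible under (A).

*Conditions (B) and (C).* Let $m=\lceil\kappa/2\rceil+2$. Take $N\ge N_0m$ and $p\in[\frac5N,\frac12-\frac2N]$, to be specified, and let $\ell=-\ln(1-p)$. Then $Na\ge\kappa$ and $(2m-1)a>\kappa$. Since $\phi\ge1/\kappa$, inequality (3.8) gives $\omega\le2N^2\epsilon^2$. Suppose that
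$$b\ge2N^{13}\quad\text{and}\quad2N^2\epsilon^2<\min\Big\{N^{-16},\ \frac{p(\ell-4/N)^m}{(m+2)!}\Big\}.\tag{3.10}$$
If both $p_\pm$ were at least $p$, then (3.7) would give $\mathbb P[|S|>\kappa]>\omega$, which is impossible. Hence $\min\{p_+,p_-\}<p$.

This imbalance must be compensated in case 3, whose probability we denote by $\omega_3\le\omega$. By (3.5), $|\mathbb ES|\le2\kappa$, and by (3.10), $21\epsilon\le1/N$. In cases 1 and 2, $\|T(G)\|\le1$. The Cauchy–Schwarz inequality therefore bounds the last term in (3.9) by
$$\omega+\frac{|\mathbb ES|\,\omega_3+\sqrt{\omega_3\operatorname{Var}S}}\kappa\le3\omega+(1+1/N)\frac{s\sqrt{\omega_3}}\kappa.$$
It follows that
$$\omega_3\ge\frac{\kappa^2}{s^2}\cdot\frac{(1-2p-3/N)^2}{(1+1/N)^2}.$$

In case 3, the inequality $\|d\|\le1/N+N^3\|d\|^4$ gives
$$v^TD(G)(v+d)\ge(1-1/N-N^3\|d\|^4)/\kappa.$$
In the other cases, we use the second inequality in (3.1). Thus
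$$\Delta\ge(1-1/N)\,\omega_3/\kappa-3N^3\epsilon^4-\epsilon^2/4.$$
Since $\kappa/s^2=\frac{\epsilon^2}4(b/b_2)^2$ and $12N^3\epsilon^2\le1/N$, we obtain
$$\Delta\ge\frac{\epsilon^2}4\left[\Big(\frac b{b_2}\Big)^2\Big(1-\frac3N\Big)\Big(1-2p-\frac3N\Big)^2-1-\frac1N\right].\tag{3.11}$$

Under (B), take $p=5/N$, with $N$ large enough that the bracket is at least $\eta$. Then (3.10) holds once $b\ge C(\lambda,\eta,\kappa)$.

Under (C), take $N=N_0m$ and $p=\frac12-\frac2N$. The bracket is at least $1$ when $b\ge2Nb_2$. Also,
$$p(\ell-4/N)^m\ge\tfrac14(\ln2-8/N)^m\ge\tfrac18(\ln2)^m.$$
By Stirling's formula, $N^2(m+2)!/(\ln2)^m$ and $N^{18}$ are at most absolute multiples of $\kappa^8b_3$. So (C) implies both (3.10) and $b\ge2Nb_2$. ∎

We can now show that TRish minimizes a linear perturbation of $f$.

**Theorem 3.4.** *Under Assumptions 1 and 2, suppose that (A), (B), or (C) holds. Then there is exactly one equilibrium $\bar x$, and $x_k\to\bar x$ almost surely for every $x_1$ and all stepsizes satisfying (2.1). If $\gamma_2>0$ and $\alpha_k=\alpha/(k_0+k)$, with $k_0\ge0$ and $\alpha$ sufficiently large, then $\mathbb E\|x_k-\bar x\|^2=O(1/k)$.*

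*Proof.* Let $\bar x$ be an equilibrium, and define
$$V(x)=f(x)-f(\bar x)-\nabla f(\bar x)^T(x-\bar x),\qquad w=\nabla V(x).$$
We first show that, for some $c>0$ and all $x$,
$$w^Th(x)\ge c\,\phi(\|w\|)\|w\|^2.\tag{3.12}$$
By Lemma 3.1, it suffices to consider $0<\|w\|\le18s$. Using the same mini-batch at $x$ and $\bar x$, set
$$v=\frac w{\|w\|},\qquad d=\frac{g(x)-g(\bar x)-w}{\|w\|},\qquad G_t=(1-t)g(\bar x)+t\,g(x).$$
Since $\|w\|\ge\mu\|x-\bar x\|$, Assumption 2 shows that $d$ satisfies (3.2). By (3.3) and Lemma 3.1, each $G_t$ with $t\in[0,1]$ satisfies the hypotheses on $G$ in Lemma 3.3.

Let $\Phi(t)=\mathbb E[v^TT(G_t)]$, so that $\Phi(0)=0$. A nondegenerate segment meets a sphere in at most two points. Hence, by the chain rule and Fubini's theorem, $\Phi$ is absolutely continuous and, almost everywhere,
$$\Phi'(t)=\|w\|\,\mathbb E[v^TD(G_t)(v+d)].$$
Lemma 3.3 gives $\Phi'\ge\eta\epsilon^2\|w\|/4$ almost everywhere on $\{|\Phi|\le1/N\}$. The truncation of $\Phi$ to $[-1/N,1/N]$ is therefore nondecreasing, and
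$$v^Th(x)=\Phi(1)\ge\min\Big\{\frac1N,\frac{\eta\epsilon^2\|w\|}4\Big\}\ge\|w\|\min\Big\{\frac1{18Ns},\frac{\eta\epsilon^2}4\Big\}.$$
As $\phi\le1$, this proves (3.12), and with it the uniqueness of $\bar x$.

We have $2\mu V\le\|w\|^2\le2LV$. Let $w_k=\nabla V(x_k)$, and let $\mathbb E_k$ denote expectation given the history up to $x_k$. Smoothness, (3.3), and (3.12) give, for some $C'$,
$$\mathbb E_k[V(x_{k+1})]\le(1+C'\alpha_k^2)V(x_k)+C'\alpha_k^2-c\,\alpha_k\phi(\|w_k\|)\|w_k\|^2.$$
The Robbins–Siegmund theorem [14] states that if nonnegative adapted sequences satisfy $\mathbb E_k[V_{k+1}]\le(1+c_k)V_k+c_k-Z_k$ with summable constants $c_k\ge0$, then almost surely $V_k$ converges and $\sum_kZ_k<\infty$. Since $\phi(\rho)\rho^2\ge\min\{\rho,\rho^2\}$, condition (2.1) gives $\liminf_k\|w_k\|=0$. Hence $V(x_k)\to0$ and $x_k\to\bar x$.

If $\kappa<\infty$, then $\phi(\|w\|)\|w\|^2\ge2\mu V/\kappa$. When $2\mu c\alpha>\kappa$, there are $\theta>1$ and $C''$ such that, for all large $k$,
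$$\mathbb E[V(x_{k+1})]\le(1-\theta/k)\,\mathbb E[V(x_k)]+C''/k^2.$$
Induction gives $\mathbb E[V(x_k)]=O(1/k)$, and $V(x)\ge\frac\mu2\|x-\bar x\|^2$. ∎

### 3.3 Constant Parameters and Small Mini-Batches

Both lower bounds come from a generalization of Example 2.1. For $x=(y,z)$, $H>0$, and $y_0\in\mathbb R$, let
$$F=\tfrac12\|x\|^2+\lambda Z(y-y_0)z+bHUy,\tag{3.13}$$
where $Z$ is a uniform sign and $U$ is an independent Bernoulli variable with mean $q\in(0,1)$. Then $f(x)=\frac12\|x\|^2+bHqy$. Assumptions 1 and 2 hold with $\mu=L=1$, provided that $\sigma^2$ is at least
$$\sigma_0^2=b^2H^2q(1-q)+\lambda^2(bHq+y_0)^2.\tag{3.14}$$
The mini-batch gradient is
$$g=\big(y+HK+Wz,\ z+W(y-y_0)\big).$$
Here $K$ is binomial with parameters $(b,q)$. The variable $W$ is symmetric and independent of $K$, with $|W|\le\lambda$, $\mathbb EW^2=\epsilon^2$, and $\mathbb EW^4\le3\epsilon^4$. In this subsection, subscripts on $g$, $h$, $T$, and $D$ denote components.

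By symmetry, $h_1$ is even in $z$ and $h_2$ is odd in $z$. Call $y$ *regular* if no possible value of $\|g(y,0)\|$ equals $1$ or $\kappa$. The other values of $y$ form a finite set that does not depend on $q$. Near a regular point $(y,0)$, the map $h$ is smooth, and its Jacobian at that point is diagonal, with entries
$$J_1=\mathbb E[D_{11}+WD_{12}]\quad\text{and}\quad J_2=\mathbb E[D_{22}+WD_{21}].$$
The integrand in $J_1$ equals $1/\kappa$ in case 3. In case 2, it equals
$$g_2(g_2-Wg_1)/\|g\|^3.\tag{3.15}$$

Call an equilibrium *attracting* if TRish, started there with stepsizes satisfying (2.1), converges to it with probability at least $1-O(\sum_k\alpha_k^2)$. If a problem has two attracting equilibria, then $b$ is not sufficient.

**Lemma 3.5.** *Suppose that $\mathbb P[K=0]>\frac13$ and that (3.13) has a regular equilibrium on the axis $z=0$ with $J_1<0$. Suppose also that, for all nearby values of $q$, every equilibrium on this axis satisfies $|y|+|y_0|\le\rho$, where $1\le\rho\le1/(4\epsilon)$. Then there are rational values, arbitrarily close to $q$, for which (3.13) has two attracting equilibria.*

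*Proof.* The component $T_1(g)$ is nondecreasing in $g_1$ and has the sign of $g_1$. Differentiating the binomial expectation shows that $\partial_qh_1(y,0)\ge0$. Equality would force all of $y,y+H,\dots,y+bH$ to have the same nonzero sign. Thus $\partial_qh_1>0$ at every zero of $h_1(\cdot,0)$.

By Sard's theorem, for almost every $q$, all regular zeros are simple. Each nonregular $y$ is a zero for only finitely many $q$. The given zero with negative slope persists under small changes of $q$, so we may assume that all zeros are regular and simple. Since $h_1(y,0)$ is negative for $y<-bH$ and positive for $y>0$, there is a zero with $J_1>0$ on each side of the given one.

At either of these zeros, consider the event $\{K=0,\ |W|\le1/(2\rho)\}$. Its probability is at least $\frac13(1-4\rho^2\epsilon^2)\ge\frac14$. On it, $|g_2|\le\frac12$ and $\|g\|\le2\rho$, so $D_{22}\ge3/(8\rho)$. By (3.1),
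$$J_2\ge\tfrac12\Big(\frac3{32\rho}-\epsilon^2\Big)>0.$$
Both equilibria thus have positive definite Jacobians. This property is open in $q$, so $q$ may be taken rational.

In a small ball around either equilibrium $\bar x$, the vector $T(g(x))$ is bounded and $(x-\bar x)^Th(x)\ge c\|x-\bar x\|^2$ for some $c>0$. Start at $\bar x$ and stop upon leaving the ball. The stopped iterates satisfy $\mathbb E\|x_k-\bar x\|^2=O(\sum_j\alpha_j^2)$, so the probability of ever leaving is $O(\sum_j\alpha_j^2)$. On the complementary event, the Robbins–Siegmund theorem gives $x_k\to\bar x$ almost surely. ∎

**Theorem 3.6.** *For $\lambda>0$ and $\eta\in(0,1)$, there is $C=C(\lambda,\eta)$ with the following property. Suppose that either*

1. *$\gamma_2>0$ and $C\kappa^4/(\kappa-1)^2\le b\le(1-\eta)b_2$, or*
2. *$\kappa\ge C$ and $C\le b\le\min\{(1-\eta)b_1,\ b_3/C\}$.*

*Then some finite sum of quadratics on $\mathbb R^2$ satisfies Assumptions 1 and 2 and has two attracting equilibria.*

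*Proof.* In both constructions, $a\in(1,2)$ is chosen as close to $1$ as needed, and $H>a$. By avoiding finitely many values of $a$, we make $y=-a$ regular. Since $h_1(-a,0)$ is negative at $q=0$ and positive at $q=1$, we can choose $q$ so that $(-a,0)$ is an equilibrium. It remains to verify the hypotheses of Lemma 3.5 and the strict inequality $\sigma_0<\sigma$.

*Part 1: rare large gradients.* Let $\zeta=4(1+\eta)/\lambda^2$, $H=\zeta b$, and $y_0=-a/2$. Lemma 3.1 gives $|bHq-a|\le\kappa-1$, so
$$bHq\le a\kappa\quad\text{and}\quad\mathbb P[K\ge1]\le bq\le\frac{a\kappa}{\zeta b}.$$
By (3.14), $\sigma_0^2\le a\zeta\kappa b^2+\lambda^2a^2\kappa^2$. The hypothesis $b\le(1-\eta)b_2$ implies $\sigma^2\ge(1+\eta)\zeta\kappa b^2$. Hence $\sigma_0<\sigma$ for large $C$.

If $K\ge1$, then $g_1\ge H-a>\kappa$, so case 3 occurs. These outcomes contribute at most $a/(\zeta b)$ to $J_1$.

If $K=0$, then $g=-a(1,W/2)$. In case 2, the integrand (3.15) is
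$$-\frac{W^2}{4a}(1+W^2/4)^{-3/2}.$$
Case 3 requires $W^2>\kappa-1$. In either case, the integrand is at most $-W^2/(4a)+\chi W^4$, where $\chi=\kappa^2/(\kappa-1)^2$. Therefore, for large $C$,
$$J_1\le\frac{\epsilon^2}4\Big[\frac a{1+\eta}-\frac{1-bq}a+12\chi\epsilon^2\Big]<0.$$
By Lemma 3.1, we may take $\rho=3\kappa$ in Lemma 3.5. Its remaining hypotheses hold because $b\ge C\kappa^2$.

*Part 2: a balanced Poisson limit.* Let $H=2a$ and $y_0=-9a/10$, so that $g=a(2K-1,-W/10)$ at the equilibrium. For large $\kappa$, the outcome $K=0$ is in case 2, and then $-1\le T_1(g)\le-1+W^2$. If $K\ge1$, then $1-W^2\le T_1(g)\le1+4K/\kappa$. With $p_0=(1-q)^b$, the equation $h_1=0$ gives
$$1-\epsilon^2\le2p_0\le1+\epsilon^2+4bq/\kappa.$$
In particular, $bq\le-\ln p_0\le\ln2+2\epsilon^2$. As $\min\{b,\kappa\}\to\infty$, it follows that
$$p_0\to\tfrac12,\qquad bq\to\ln2,\qquad\mathbb P[K=1]\to\tfrac12\ln2.$$
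Thus $\sigma_0^2=(4a^2\ln2+o(1))b$, which is less than $\sigma^2$ for large $C$.

The expression (3.15), multiplied by $a$, is at most $-0.09W^2+W^4$ if $K=0$, at most $0.11W^2$ if $K=1$, and at most $0.012W^2$ if $K\ge2$. Since
$$-0.09\cdot\tfrac12+0.11\cdot\tfrac{\ln2}2+0.012\cdot\tfrac{1-\ln2}2<-0.005,$$
we obtain, for large $C$,
$$J_1\le-0.004\,\epsilon^2+\mathbb P[\text{case 3}].$$

If $\kappa=\infty$, the last term is zero. Otherwise, let $m=\lceil\kappa/2\rceil$. For $a$ close to $1$, case 3 requires $|W|>10$ or $K\ge m$. The first event has probability at most $\epsilon^4$. The second is impossible if $b<m$, and if $b\ge m$, then
$$\mathbb P[K\ge m]\le\Big(\frac{e\,bq}m\Big)^m\le e^{3\lambda^2}\Big(\frac{e\ln2}m\Big)^m\le\frac{e^{3\lambda^2}}{b_3}.$$
Since $\epsilon^2=\lambda^2/b$ and $C\le b\le b_3/C$, we conclude that $J_1<0$ for large $C$.

Finally, apply Lemma 3.1 with the actual variance $\sigma_0^2<4b$. It shows that $\rho=12$ is admissible in Lemma 3.5. ∎

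### 3.4 The Threshold

The two preceding theorems answer the question posed in §1.

**Theorem 3.7.** *Fix $\lambda>0$ and $\gamma_1>\gamma_2\ge0$. As $\sigma\to\infty$,*
$$b_*\sim\frac{\lambda\sigma\sqrt{\gamma_1\gamma_2}}2\quad\text{if }\gamma_2>0,\qquad\qquad b_*\sim\frac{\gamma_1^2\sigma^2}{4\ln2}\quad\text{if }\gamma_2=0.$$
*Moreover, there is a constant $C$, depending only on $\lambda$, such that for all $\sigma>0$ and $2\le\kappa<\infty$,*
$$\bar b/C\le b_*\le C\kappa^8\,\bar b,\qquad\text{where }\ \bar b=\max\big\{1,\ b_2,\ \min\{b_1,b_3\}\big\}.$$

*Proof.* The first asymptotic follows from Theorem 3.4 under (B) and part 1 of Theorem 3.6, since $\eta$ is arbitrary. The second follows from Theorem 3.4 under (A) and part 2 of Theorem 3.6.

For the uniform bounds, take $\eta=\frac12$. All constants below depend only on $\lambda$. The upper bound follows from (A) if $b_1\le b_3$, and from (C) otherwise.

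Part 2 of Theorem 3.6 gives $b_*\ge\min\{b_1,b_3\}/C$, because this minimum is bounded whenever no integer $b$ meets the hypotheses of that part. Part 1 gives $b_*\ge b_2/C$ unless $b_2=O(\kappa^2)$. In that remaining case, $b_2=O(b_3)$. Since also $b_2\le\lambda\sqrt{b_1}$, we have $b_2=O(\max\{1,\min\{b_1,b_3\}\})$, and the bound from part 2 suffices. ∎

For large $\kappa$, the threshold therefore passes through three regimes as the noise increases. It first grows like $\sigma^2$, as it does for clipping. It then stays at $b_3$, up to a power of $\kappa$. Finally it grows like $\sigma$.

The height of the plateau is very sensitive to the ratio. For $\kappa=8$ and $\kappa=64$, both of which occur in the experiments of [4], $b_3$ is about $20$ and about $10^{39}$, respectively. The linear growth is due to case 3, which is the only difference between TRish and clipping. A very wide normalization interval delays this benefit until the noise is extremely large.

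## 4 Conclusion

The mini-batch size that guarantees a unique limit on smooth, strongly convex problems has been determined, with exact leading constants, for both TRish and gradient clipping. Above the threshold, the iterates converge almost surely to a deterministic point. Just below it, a finite sum of quadratics in two variables can have two attracting equilibria, and these quadratics are strongly convex whenever $\lambda<1$.

These are worst-case results for independent sampling. The auxiliary constants in (A)–(C) are large and have not been optimized, and the plateau is located only up to a factor of order $\kappa^8$. The limit remains biased, by at most the amount in Lemma 3.1. Below the threshold, we have proved that uniqueness can fail, but have not determined whether every run still converges to some equilibrium.
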